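\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\St}{\mathsf{S}}
\newcommand{\Act}{\mathsf{A}}
\newcommand{\Av}{\mathsf{Av}}
\newcommand{\Tr}{\mathbb{T}}
\newcommand{\Th}{\widehat{\mathbb{T}}}
\newcommand{\Val}{\mathsf{V}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\Up}{\mathsf{U}}
\newcommand{\Lh}{\widehat{\mathsf{L}}}
\newcommand{\Uh}{\widehat{\mathsf{U}}}
\newcommand{\Vis}{\widehat{\mathsf{S}}}
\newcommand{\Goal}{\mathsf{Goal}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\bestExit}{\mathsf{bestExit}}
\newcommand{\Bell}{\mathcal{B}}
\newcommand{\dT}{\delta_{\mathbb{T}}}
\newcommand{\Nsim}{\mathcal{N}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1} }

\title{A Short Proof of the PAC Guarantees for Statistical Model Checking
of Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
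\titlerunning{A Short Proof of the PAC Guarantees for Stochastic Games}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ashok, K\v{r}et\'insk\'y and Weininger gave a statistical model checking
algorithm for reachability in black box stochastic games, with two guarantees:
its interval is probably correct at any time, and for suitable numbers of
simulations it almost surely reaches any required precision.
We give a short, self-contained analysis of this algorithm, in which one weight
function controls Bellman updates, deflation and estimation errors together.
We prove the second guarantee for the original one-sided estimates, a case that
had been left open.
We prove the first after decreasing one error tolerance, and show by an example
that it fails for the original tolerance, computed from the current partial model.
\end{abstract}

\section{Introduction}

\para{Statistical model checking (SMC)}
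infers properties of a probabilistic system from simulations.
For unbounded reachability in a stochastic game (SG), Ashok, K\v{r}et\'insk\'y and
Weininger~\cite{AKW19} do so knowing only a lower bound on the positive transition
probabilities.
Their algorithm estimates these probabilities from below and runs bounded value
iteration (BVI) on the estimates.
Their main result is a probably approximately correct (PAC) guarantee in two parts:
correctness at any time (their Theorem~1) and almost sure termination with a
prescribed precision (their Theorem~2).

Their termination proof unrolls the game and bounds the error by induction on the
length of paths.
It needs wider, two-sided confidence intervals than the algorithm uses, and it
refers to~\cite{BCC+14} for exploration.
It is carried out for the lower bound only.
The upper bound is harder, because it converges only through \emph{deflating} end
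components, and the deflated sets depend discontinuously on the estimates.

\para{Our contribution}
is a proof that covers both bounds and the exploration.
Apart from elementary probability, it uses only Hoeffding's inequality and the
convergence of ordinary value iteration.
Three observations make it short.
\begin{enumerate}
\item Lower estimates that sum to almost $1$ are accurate.
So two-sided intervals are unnecessary.
\item Some selection of Minimizer's actions recurs many times near the end of a
long BVI phase.
For a weight function built from this selection, each recurrence contracts the
error of the upper bound, and the other iterations barely increase it.
So we need neither an unrolled game nor a convergence theorem for BVI.
\item If sampling pauses, all estimates decay to $0$ and the guidance becomes
uniformly random.
So we need no theory of guided exploration.
\end{enumerate}
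The second guarantee is proved for the original estimates
(Theorem~\ref{thm:term}).
The first needs a correction.
The algorithm divides its error budget by the number of state-action pairs found
so far, but a statistical error can itself prevent further pairs from being found.
This yields a counterexample (Proposition~\ref{prop:cex}).
We therefore prove Theorem~\ref{thm:any} with a smaller tolerance per transition,
and with no new assumption on the game or the simulations.

\subsection*{Related work}

The algorithm and the two guarantees are due to~\cite{AKW19}.
Their test for end components extends that of~\cite{DHKP16}.
Deflating comes from~\cite{KKKW18}, which proves soundness and convergence for
known probabilities, the latter by a contradiction in the limit.
From that work we take, and reprove, the soundness of deflating and the idea that
the lower bound eventually exposes end components of constant value.

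Our weights follow the classical contraction argument for stochastic shortest
paths~\cite{Tse90}, used for robust models in~\cite{MWW25}.
Layering the quotient by maximal end components is familiar from interval
iteration for Markov decision processes (MDP)~\cite{HM18}.
Drawing all samples in advance and taking a union bound over sample sizes is
standard in bandit theory~\cite{LS20}.

Among recent analyses, \cite{KMWW26} stresses that fixed-sample bounds do not
survive adaptive sampling, and proves correctness and termination for MDP with
known topology and fair sampling.
It regards the budget splitting of~\cite{AKW19} as sound; our counterexample needs
an unknown topology and so lies outside its setting.
The algorithm of~\cite{PSBC26} for MDP collapses end components and adds random
exploration.
Its analysis builds on~\cite{AKW19} and, like ours, ends with the Borel--Cantelli
lemma.
Neither work treats deflating in games.

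\section{Preliminaries}

\subsection{Stochastic games}

An SG has a finite set $\St$ of states, each owned by Maximizer or Minimizer, an
initial state $s_0$, and a finite set $\Act$ of actions.
Each state $s$ has a non-empty set $\Av(s)\subseteq\Act$ of available actions.
A \emph{pair} $(s,a)$ with $a\in\Av(s)$ has a successor distribution
$\Tr(s,a,\cdot)$ with support $\Post(s,a)$.
It \emph{exits} a set $T$ if $\Post(s,a)\not\subseteq T$, and otherwise
\emph{stays} in $T$.

The game is a \emph{black box}.
We can simulate it from $s_0$, choosing the actions of both players, and we see the
owner and the actions of each visited state.
We also know a number $p=p_{\min}>0$ that bounds all positive transition
probabilities from below.
In particular, $|\Post(s,a)|\le 1/p$.

\subsection{Reachability objective}

The \emph{value} $\Val(s)$ is the probability of reaching a set
$\Goal\subseteq\St$ from $s$ under optimal play.
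We assume $s_0\notin\Goal$.
Simulations end in $\Goal$, so without loss of generality goal states are absorbing
and all states are reachable from $s_0$.

For $f\colon\St\to[0,1]$ write $f(s,a)=\sum_t\Tr(s,a,t)f(t)$.
Let $\operatorname{opt}_a$ denote the maximum over $\Av(s)$ at Maximizer's states
and the minimum at Minimizer's.
The Bellman operator is given by $\Bell f=1$ on $\Goal$ and
$\Bell f(s)=\operatorname{opt}_a f(s,a)$ elsewhere.
It is classical that $\Bell\Val=\Val$ and that the iterates
$f_j=\Bell^j\mathbf{1}_\Goal$ increase to $\Val$, see~\cite{CH08}.
If $\Bell f\le f$, then $f_j\le f$ for all $j$ by induction, so
\begin{equation}\label{eq:least}
\Bell f\le f\quad\Longrightarrow\quad\Val\le f .
\end{equation}

\subsection{End components}

Let $K$ be a set of pairs.
A non-empty set $T$ of states is an \emph{end component (EC)} of $K$ if every state
of $T$ has a pair in $K$ that stays in $T$, and the transitions of all such pairs
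connect $T$ strongly.
The union of two intersecting ECs is an EC.
Hence the maximal ones (MECs) are disjoint.

\section{Algorithm}

We recall Algorithm~7 of~\cite{AKW19} and then state its guarantees.
The proofs are in Appendix~\ref{app:proofs}.

\subsection{Estimates from the partial model}

The algorithm works in rounds $i=1,2,\dots$; the counter $k$ of~\cite{AKW19} equals
$2^i$.
It records the set $\Vis$ of states visited so far, including $s_0$, and the number
$\#(s,a,t)$ of times each transition has been observed.
The observed transitions form the \emph{partial model}.
Let $m$ be the current number of pairs at states of $\Vis$, and consider a pair
$(s,a)$ with $n\ge1$ samples.
Given the total error tolerance $\delta\in(0,1)$, we use one of two tolerances for
this pair:
\[
\dT=\frac{\delta p}{2^i\,m}\quad\text{(\emph{original})},
\qquad\qquad
\dT=\frac{\delta p}{2^i\cdot 6m^2n^2}\quad\text{(\emph{corrected})}.
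\]
Its confidence width and its estimates are
\[
c=\sqrt{\frac{\ln(1/\dT)}{2n}},\qquad
\Th(s,a,t)=\max\Bigl(0,\frac{\#(s,a,t)}{n}-c\Bigr).
\]
The pair is \emph{sure} if $(1-p)^n<\dT$.
A pair without samples has $\Th=0$ and is not sure.
An EC $T$ of the partial model is \emph{sure} if every pair at a state of $T$ is
sure or has been observed to exit $T$.
For bounds $\Lo,\Up\colon\St\to[0,1]$ put
\[
\Lh(s,a)=\sum_t\Th(s,a,t)\Lo(t),\qquad
\Uh(s,a)=1-\sum_t\Th(s,a,t)\bigl(1-\Up(t)\bigr).
\]
Finally, $\bestExit(T)$ is the largest $\Uh(s,a)$ among Maximizer's pairs at $T$
that have been observed to exit $T$, or $0$ if there is none.

\subsection{Simulating and deflating}

A simulation starts in $s_0$.
It chooses uniformly among the actions that maximize $\Uh$ at Maximizer's states,
and among those that minimize $\Lh$ at Minimizer's.
These numbers are taken from the end of the previous round; in the first round all
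actions are tied.
The simulation stops in $\Goal$.
It also stops on revisiting a state that lies in a sure EC of the partial model,
all of whose states it has visited.
Algorithm~\ref{alg} alternates simulations with BVI.

\begin{algorithm}[t]
\caption{The black box algorithm of~\cite{AKW19}, with precision $\varepsilon>0$}
\label{alg}
\begin{algorithmic}[1]
\State $\Lo\gets\mathbf{1}_\Goal$, $\Up\gets1$
\For{$i=1,2,\dots$}
  \State run $\Nsim_i$ simulations
  \State $\Lo\gets\mathbf{1}_\Goal$, $\Up\gets1$ \Comment{the BVI phase begins}
  \For{$2^i|\Vis|$ iterations}
    \For{$f\in\{\Lo,\Up\}$ and $s\in\Vis\setminus\Goal$}
      \State $f(s)\gets\operatorname{opt}_a\widehat f(s,a)$ \Comment{update}
    \EndFor
    \State $K\gets$ all pairs at states of $\Vis\setminus\Goal$
    \State remove from $K$ Minimizer's pairs $(s,a)$ that do not minimize
           $\Lh(s,\cdot)$
    \For{each sure MEC $T$ of $K$ in the partial model, and $s\in T$}
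      \State $\Up(s)\gets\min(\Up(s),\bestExit(T))$ \Comment{deflation}
    \EndFor
  \EndFor
  \If{$\Up(s_0)-\Lo(s_0)<\varepsilon$} \Return $[\Lo(s_0),\Up(s_0)]$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Where the pseudocode of~\cite{AKW19} leaves room for interpretation, this
description follows their text.
The set $K$ keeps exactly the minimizers of $\Lh$ (their Section~3.4), and the
guidance is fixed during a round (their Section~3.5).
Their pseudocode assigns $\dT$ only in the BVI phase, although the first simulation
already needs it.
We always compute it from the current partial model (their Section~3.2).

\subsection{Statistical guarantee}

We say that a round \emph{fails} if it reaches its BVI phase and one of the
following is violated there:
\begin{enumerate}
\item[(a)] $\Th\le\Tr$;
\item[(b)] all successors of every sure pair have been observed.
\end{enumerate}
This separates the statistics from the game.

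\begin{lemma}[Failures are rare]\label{lem:stat}
With the corrected tolerance, round $i$ fails with probability less than
$\delta/2^i$.
\end{lemma}

\begin{lemma}[The bounds are correct]\label{lem:sound}
With either tolerance, $\Lo\le\Val\le\Up$ holds throughout the BVI phase of every
round that does not fail.
\end{lemma}

\begin{theorem}\label{thm:any}
Run Algorithm~\ref{alg} with the corrected tolerance and any choice of $\Nsim_i$.
With probability greater than $1-\delta$, we have
$\Val(s_0)\in[\Lo(s_0),\Up(s_0)]\subseteq[0,1]$ at all times.
In particular, the interval is PAC whenever the algorithm is stopped.
\end{theorem}

The correction only adds $\ln(6mn^2)$ to $\ln(1/\dT)$.
Appendix~\ref{app:cex} shows that some correction is necessary.

\begin{proposition}\label{prop:cex}
With the original tolerance, Theorem~\ref{thm:any} is false, already for MDP.
\end{proposition}

This proposition uses our convention on $\dT$ during simulations, and we make no
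claim about the original tolerance under other conventions.
Theorem~\ref{thm:any} does not depend on how simulations are guided or stopped.

\subsection{Convergence of a BVI phase}

Given a set $K$ of pairs, call $(s,a)\in K$ \emph{inner} if $s$ and all successors
of $(s,a)$ lie in one MEC of $K$.
Outside MECs there are no inner pairs, and deflating a MEC uses only its exits.
So every state receives an upper bound that avoids the inner pairs.
The next lemma turns this into a contraction, with factor
$\theta=1-(p/2)^{|\St|}$.

\begin{lemma}[Weights]\label{lem:weight}
For every set $K$ of pairs at non-goal states there is $h\colon\St\to[0,1]$ that is
$0$ on $\Goal$, at least $1/2$ elsewhere and constant on each MEC of $K$, such that
$h(s,a)\le\theta h(s)$ for all $(s,a)\in K$ that are not inner.
\end{lemma}

\begin{lemma}[Enough samples suffice]\label{lem:conv}
For every game and $\varepsilon>0$ there are $\gamma>0$ and $i_1$ with the
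following property.
If a round $i\ge i_1$ does not fail, and in its BVI phase all pairs at non-goal
states are sure and have $c\le p\gamma$, then the algorithm terminates in that
round.
\end{lemma}

\subsection{Guidance and termination}

It remains to collect these samples, and the guidance can be an obstacle.

\begin{example}
Let a state $s$ of Maximizer have a self-loop $a$ and an exit $b$.
Suppose a round ends with $\Up(s)$ deflated to $\Uh(s,b)<1$.
Since $\Th(s,a,s)<1$, we have $\Uh(s,a)>\Up(s)$.
So the next round never samples $b$, however many simulations it runs.
\hfill$\triangleleft$
\end{example}

In~\cite{AKW19}, the numbers of simulations may be chosen freely and may depend on
the run.
We use this freedom to wait until all actions are tied again.
Fix $i_0\ge1$.
Call round $i$ \emph{active} if $i\ge i_0$ and the previous BVI phase, if any, had
$\Th=0$ everywhere.
Put
\begin{equation}\label{eq:schedule}
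\Nsim_i=i^2\ \text{ in active rounds},\qquad \Nsim_i=0\ \text{ in all others}.
\end{equation}

\begin{theorem}\label{thm:term}
With either tolerance there is a choice of $\Nsim_i$ for which
Algorithm~\ref{alg} terminates almost surely and returns an interval of width less
than $\varepsilon$ that contains $\Val(s_0)$ with probability at least $1-\delta$.
One can take~\eqref{eq:schedule}, with $i_0=1$ for the corrected tolerance, and
with $i_0$ large enough in terms of $|\St|,|\Act|,p,\delta$ for the original one.
\end{theorem}

Like the choice in~\cite{AKW19}, this one is of theoretical interest only, and we
make no claim for constant $\Nsim_i$.
If simulations take a uniformly random action with a fixed positive probability at
each step, as in~\cite{PSBC26}, the same proof works without pauses between the
active rounds.

\section{Conclusion}

Correctness of the algorithm follows from a union bound and the least fixpoint
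property.
Termination follows from a weight function and the pigeonhole principle.
Lemmas~\ref{lem:sound} and~\ref{lem:conv} use only conditions (a), (b) and the mass
missing from $\Th$, so they also apply to sharper lower estimates.
It would be interesting to know which schedules without pauses ensure termination
under the unmodified guidance.

\appendix
\section*{Appendix}

\section{Proofs}\label{app:proofs}

We use Hoeffding's inequality~\cite{Hoe63} in the following form.
The mean of $n$ independent Bernoulli variables with parameter $x$ is at least
$x+c$ with probability at most $e^{-2nc^2}$, for $c\ge0$.
The same bound holds for being at most $x-c$.

\subsection{Proof of Theorem~\ref{thm:any}}

\begin{proof}[of Lemma~\ref{lem:stat}]
For each pair, draw an infinite list of independent successors in advance, and let
its $n$-th sample be the $n$-th entry.
For $n\ge1$ and $\eta\in(0,1)$, call the list of $(s,a)$ \emph{$(n,\eta)$-bad} if,
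for some $t\in\Post(s,a)$,
\begin{itemize}
\item the frequency of $t$ in the first $n$ entries exceeds
$\Tr(s,a,t)+\sqrt{\ln(1/\eta)/(2n)}$, or
\item $t$ is absent from these entries although $(1-p)^n<\eta$.
\end{itemize}
For each $t$, both events have probability at most $\eta$.
So a list is $(n,\eta)$-bad with probability at most $2\eta/p$.
If a round fails because of a pair with $n$ samples, the list of that pair is
$(n,\eta)$-bad for every $\eta\in[\dT,1)$.

Number the pairs in the order in which their states are discovered, breaking ties
in a fixed way.
Whether a given pair receives number $j$ is settled before its list is read, and is
thus independent of the list.
Hence the bound $2\eta/p$ also applies to the $j$-th pair.
Once that pair exists we have $m\ge j$, so its tolerance is at most
$\eta_{j,n}=\delta p/(2^i\cdot6j^2n^2)$.
Therefore round $i$ fails with probability at most
\[
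\sum_{j,n\ge1}\frac{2\eta_{j,n}}{p}
=\frac{\delta}{2^i}\cdot\frac13\Bigl(\frac{\pi^2}{6}\Bigr)^2
<\frac{\delta}{2^i}.
\]
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:sound}]
Initially $\Lo\le\Val\le\Up$.
As long as this holds, (a) gives $\Lh(s,a)\le\Val(s,a)\le\Uh(s,a)$, so updates
preserve it.

Now consider deflating a sure EC $T$ to $b=\bestExit(T)$.
Pairs at goal states are never sampled, so $T\cap\Goal=\emptyset$.
By (b), a pair at $T$ without an observed exit really stays in $T$.
Hence each state of Minimizer in $T$ has a staying pair, and each pair of Maximizer
at $T$ stays or satisfies $\Val(s,a)\le\Uh(s,a)\le b$.
Let $f=\min(\Val,b)$ on $T$ and $f=\Val$ elsewhere.
Then $\Bell f\le b$ on $T$, and $\Bell f\le\Bell\Val=\Val$ everywhere.
So $\Bell f\le f$, and~\eqref{eq:least} gives $\Val\le b$ on $T$.
\qed
\end{proof}

By Lemma~\ref{lem:stat}, with probability greater than $1-\delta$ no round fails.
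Simulations do not change the bounds, so Lemma~\ref{lem:sound} gives
Theorem~\ref{thm:any}.
\qed

\subsection{Proof of Lemma~\ref{lem:weight}}

Partition the non-goal states into \emph{blocks}: the MECs of $K$ and the remaining
single states.
We claim that every non-empty union $Y$ of blocks contains a block all of whose
non-inner pairs in $K$ exit $Y$.

Take a bottom strongly connected component $C$ of the graph on $Y$ formed by the
pairs of $K$ that stay in $Y$.
If $C$ is a single state without such a pair, it lies in no MEC and is the required
block.
Otherwise $C$ is an EC.
The MEC containing it lies in $Y$ and is strongly connected in the graph, so it
equals $C$.
Since $C$ is bottom, its pairs in $K$ that stay in $Y$ are inner.
This proves the claim.

Starting from $Y=\St\setminus\Goal$, remove such blocks one at a time.
Give the states of the $j$-th block rank $\rho=j$, and goal states rank $0$.
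Then every non-inner pair $(s,a)\in K$ has a successor of rank less than $\rho(s)$.
Put $h(s)=1-(p/2)^{\rho(s)}$.
For such a pair, with $x=(p/2)^{\rho(s)}$, we get
\[
h(s,a)\le1-p\,(p/2)^{\rho(s)-1}=1-2x\le(1-x)^2\le\theta h(s).
\]
The other properties of $h$ are immediate.
\qed

\subsection{Proof of Lemma~\ref{lem:conv}}

Choose $\beta>0$ such that $4\beta$ is less than $\varepsilon$ and less than every
positive difference $\Val(s,a)-\Val(s)$.
Choose $r\ge1$ with $f_r\ge\Val-\beta$ and $2\theta^r\le\beta$.
Put
\[
w=r\,2^{|\St||\Act|},\qquad \gamma=\frac{\beta}{2|\St|w},
\]
and take $i_1$ with $2^{i_1}\ge r+w$.
We study the last $w$ iterations of the BVI phase.

By (b), the partial model contains all states and all transitions from non-goal
states, and its ECs outside $\Goal$ are sure.
Each pair at a non-goal state has at most $1/p$ successors, so its estimates sum to
at least $1-c/p\ge1-\gamma$.
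Together with (a), this gives
\begin{equation}\label{eq:error}
\Lh(s,a)\ge\Lo(s,a)-\gamma,\qquad \Uh(s,a)\le\Up(s,a)+\gamma .
\end{equation}

\para{The lower bound.}
We always have $\Lo\ge f_0$.
If $\Lo\ge f_j-e$, then by~\eqref{eq:error} an update of $s$ gives
$\Lo(s)\ge f_{j+1}(s)-e-\gamma$.
As $f_{j+1}\ge f_j$, any $r$ consecutive iterations end with
\[
\Lo\ge f_r-r|\St|\gamma\ge\Val-2\beta .
\]
Let $K$ be the set selected in one of the last $w$ iterations.
For a pair of Minimizer in $K$, \eqref{eq:error} and Lemma~\ref{lem:sound} yield
\[
\Val(s,a)-3\beta\le\Lh(s,a)=\min_{a'}\Lh(s,a')\le\Val(s).
\]
So $\Val(s,a)\le\Val(s)$ by the choice of $\beta$.
This inequality also holds for Maximizer's pairs, hence for all of $K$.
It follows that $\Val$ is constant on each MEC of $K$, because the states of least
value in the MEC are closed under its inner pairs.

\para{The upper bound.}
By the pigeonhole principle, one set $K$ is selected in at least $r$ of the last
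$w$ iterations.
Fix this $K$, and take $h$ from Lemma~\ref{lem:weight}.
Through all $w$ iterations we maintain an inequality
\begin{equation}\label{eq:inv}
\Up\le\Val+\lambda h+e .
\end{equation}
At their start it holds with $\lambda=2$ and $e=0$, since $\Up\le1$.
Whenever it holds, \eqref{eq:error} gives for every $(s,a)\in K$
\begin{equation}\label{eq:step}
\Uh(s,a)\le\Val(s)+e+\gamma+
\begin{cases}
\lambda h(s)&\text{if $(s,a)$ is inner,}\\
\theta\lambda h(s)&\text{otherwise.}
\end{cases}
\end{equation}
The set $K$ contains all of Maximizer's pairs outside $\Goal$ and at least one pair
at each non-goal state.
So in any iteration, an update sets $\Up(s)$ to at most $\Uh(s,a)$ for some
$(s,a)\in K$.
Deflations only decrease $\Up$.
Thus \eqref{eq:inv} is preserved if we add $\gamma$ to $e$ at every assignment to
$\Up$.

In an iteration that selects $K$, every non-goal state $s$ moreover obtains the
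second bound in~\eqref{eq:step}.
If $s$ lies in no MEC, this happens at its update, since it has no inner pair.
If $s$ lies in a MEC $T$, it happens at its deflation: $\bestExit(T)$ is $0$ or
comes from a non-inner pair at $T$, and both $\Val$ and $h$ are constant on $T$.
The rest of the iteration does not increase $\Up(s)$.
So after this iteration we may replace $\lambda$ by $\theta\lambda$.

Each iteration makes at most $2|\St|$ assignments to $\Up$.
At the end, therefore,
\[
\Up\le\Val+2\theta^r+2|\St|w\gamma\le\Val+2\beta ,
\]
and $\Up-\Lo\le4\beta<\varepsilon$.
\qed

\subsection{Proof of Theorem~\ref{thm:term}}

Use the schedule~\eqref{eq:schedule}.
Constants in $O(\cdot)$ depend only on $|\St|,|\Act|,p,\delta$.
If $\Th=0$, then $\Lh=0$ and $\Uh=1$.
So all simulations choose uniformly among all available actions.

\para{Simulations end.}
From each state there is a path of length at most $D=O(1)$ that either hits $\Goal$
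or enters a bottom strongly connected component of the game and takes all its
transitions.
Each segment of $D$ steps begins with such a path with probability at least
$(p/|\Act|)^D$, whatever the past.
In round $i$, all pairs with at least $R=O(i)$ samples are sure.
So a simulation has stopped after $R$ successful segments, and its expected length
is $O(i)$.

\para{The result is correct.}
Let $\varphi_i$ be the probability that round $i$ fails.
By Lemma~\ref{lem:sound}, it suffices to show $\sum_i\varphi_i\le\delta$.
For the corrected tolerance this is Lemma~\ref{lem:stat}.

For the original tolerance, note that the first $i$ rounds run at most $i^3$
simulations.
By Markov's inequality, they draw more than $2^{i/2}$ samples with probability
$O(i^42^{-i/2})$.
Otherwise, as $\dT\le2^{-i}$, a failure of round $i$ requires an
$(n,2^{-i})$-bad list with $n\le2^{i/2}$, in the sense of the proof of
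Lemma~\ref{lem:stat}.
Such a list exists with probability $O(2^{-i/2})$.
Hence $\varphi_i=O(i^42^{-i/2})$, uniformly in $i_0$.
Rounds before $i_0$ have no samples and cannot fail.
So $\sum_i\varphi_i\le\delta$ once $i_0$ is large enough.

\para{The algorithm terminates.}
Outside $\Goal$, a simulation cannot stop before it repeats a state.
By following a shortest path, it therefore samples any given pair at a non-goal
state with probability at least $q=(p/|\Act|)^{|\St|}$, whatever the past.
In an active round $i$, the number of samples of this pair thus dominates a
binomial variable with parameters $i^2$ and $q$.
By Hoeffding's inequality, all these pairs then have $n\ge qi^2/2$ samples, except
with probability $|\St||\Act|e^{-q^2i^2/2}$.

Since $\ln(1/\dT)=O(i+\ln n)$, for large $i$ every such $n$ makes the pair sure and
gives $c\le p\gamma$.
By Lemma~\ref{lem:conv}, for large $i$ the probability that round $i$ is active and
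does not terminate the algorithm is at most
\[
\varphi_i+|\St||\Act|e^{-q^2i^2/2}.
\]
This is summable.
By the Borel--Cantelli lemma, almost surely only finitely many rounds are active.

On the other hand, a run with infinitely many rounds has infinitely many active
ones.
Otherwise its counters would eventually be constant while $\dT\to0$, so all
estimates would become $0$ and another round would be active.
Hence the algorithm terminates almost surely.
The width of its interval is less than $\varepsilon$ by the stopping condition.
\qed

\section{A counterexample for the original tolerance}\label{app:cex}

We prove Proposition~\ref{prop:cex}, which is not used in the proofs above.
Let $\delta=10^{-8}$, $\varepsilon=p=1/2$ and $M=\lceil e^{1/\delta}\rceil$.
Take states $t_1,\dots,t_M$ of Maximizer and a goal state $t_{M+1}$, with $t_1$
initial.
At $t_j$, action $a$ is a self-loop, and action $b$ loops or moves to $t_{j+1}$
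with probability $1/2$ each.
All values are $1$.
Let $\Nsim_1=1$, and let $\Nsim_2$ be large.

\para{The first round.}
While the simulation is at $t_j$, we have $m=2j$ and $\dT=\delta/(8j)$.
Let $r_j$ be the least number of samples that makes a pair sure then.
It satisfies
\[
\frac{\delta}{16j}\le2^{-r_j}<\frac{\delta}{8j},\qquad r_j\le\frac2\delta .
\]
The simulation stops at $t_j$ exactly if both actions get $r_j$ samples before it
moves on.
This has probability at most $2^{-r_j}$.
Since $\sum_{j\le M}\delta/(8j)<1/2$, each $t_j$ is reached with probability at
least $1/2$.

Let $F_j$ be the event that the simulation stops at $t_j$ with exactly $r=r_j$
samples of $a$ and $r+1$ samples of $b$ there.
The last sample must be of $a$.
Using $\binom{2r}{r-1}\ge4^r/(4\sqrt r)$, we get
\[
\mathbb{P}(F_j)\ge\frac12\binom{2r}{r-1}2^{-(2r+1)}\,2^{-(r+1)}
\ge\frac{2^{-r}}{32\sqrt r}\ge\frac{\delta^{3/2}}{725\,j}.
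\]
These events are disjoint and $\sum_{j\le M}1/j\ge1/\delta$.
So their union has probability at least $\sqrt\delta/725>10\delta$.

Condition on $F_j$.
The BVI phase deflates $\Up(t_j)$ to $0$.
If $j=1$, the algorithm returns the wrong interval $[0,0]$, so assume $j>1$.
For both actions at $t_j$, the number $\Uh$ now equals the width $c<1$.
As $a$ has fewer samples, it is the only best action there.
Each transition from $t_l$ to $t_{l+1}$ with $l<j$ was observed once, so its
estimate is $0$, because $\ln(1/\dT)\ge2$.
Hence $\Up(t_l)=1$, and both actions at $t_l$ are tied.

\para{The second round.}
The pair $(t_j,b)$ is not sampled, so no state is discovered and $\dT$ is halved.
With its $r_j+1$ samples, this pair remains sure.
Each simulation ends almost surely, and it samples any given other pair at
$t_1,\dots,t_j$ with probability at least $4^{-M}$.
By the law of large numbers, for large $\Nsim_2$ the following holds with
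conditional probability at least $1/2$, for each $j$: all pairs at $t_1,\dots,t_j$
are sure, and all observed transitions have positive estimates.

In that case, once $\Up(t_l)<1$ holds in the BVI phase, it continues to hold, since
both actions at $t_l$ loop with a positive estimate.
The first iteration deflates $\Up(t_j)$ to $0$.
Once $\Up(t_{l+1})<1$, the next deflation of $\{t_l\}$ gives $\Up(t_l)<1$.
The phase has $4j$ iterations, so it ends with $\Up(t_1)<1=\Val(t_1)$.
Thus the algorithm, stopped after at most two rounds, reports a wrong interval with
probability greater than $5\delta$.
\qed

\end{document}
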